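# Blind Network Revenue Management with Many Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $d$ products that share limited resources, faces about $n$ customers, and does not know the demand function. For general Lipschitz demand, approaching the full information revenue requires $n$ to be exponential in $d$. We show that a polynomial market suffices when customers maximize utility. The result covers every random utility model with Lipschitz aggregate demand, and assumes no concavity, invertibility, sparsity or parametric form. The threshold is exact: the worst case relative loss can be driven to zero if and only if $d=n^{o(1)}$. The key step shows that a Lipschitz bound on aggregate demand forces most individual customers to consider a bounded number of products, however large the catalog. We also determine the order of the best loss for policies that test prices and then commit. For mixed logit demand with an arbitrary mixing distribution and $n\le d^{\log d}$, the minimax loss over all policies is $n^{-\Theta(1/\log d)}$, up to constant factors.

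**Keywords:** Revenue management, network, pricing, random utility, consideration sets, minimax, curse of dimensionality.

## 1 Introduction

### 1.1 Background and overview of the main contributions

**Background and motivation.** Besbes and Zeevi (2012) showed that a seller who knows almost nothing about demand can test prices for a short time and then earn nearly the full information revenue. For Lipschitz demand, they bound the relative loss by $n^{-1/(d+3)}$, up to a logarithm. They identify the dependence on $d$ as a central difficulty of network problems, and offer two remedies: a finite set of price vectors, and additional smoothness.

Both remedies improve the exponent of $n$ when $d$ is fixed. Neither addresses a large catalog, because the tests still cover a grid in price space. With two prices per product, that grid has $2^d$ points. This leaves a basic question unanswered: *how many products can be priced blindly in a market of a given size?*

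We answer it for the standard economic model of demand, in which each customer chooses the alternative she likes best. Preferences may be arbitrarily correlated across products and may depend on prices nonlinearly.

**Overview of the main contributions and qualitative insights.** Write $n=d^\alpha$. Our main result, Corollary 1, is that for Lipschitz random utility demand,

$$\text{the minimax relative loss tends to zero if and only if }\alpha\to\infty .$$

In particular, any fixed fraction below one of the full information revenue can be earned in a market of size polynomial in $d$, for any number of resources. Utility maximization is essential here. If products are only assumed to be substitutes, an exponential market is still needed (Proposition 3).

The explanation is a property of customers that can be deduced from aggregate demand. If the Lipschitz constant is $K$, then at most a fraction $11K/\log r$ of the customers could be induced to buy more than $r$ different products (Proposition 1). This bound does not involve $d$. Our policy uses random discounts to filter out these exceptional customers, and reconstructs the demand of the others from tests that each specify only a few prices.

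The table gives the resulting orders of relative loss for large $\alpha\le\log d$. Each class contains the next, for suitable values of the parameters.

| Random utility class | Upper bound | Lower bound | Lower bound applies to |
|---|---|---|---|
| Lipschitz | $1/\log\alpha$ | $1/\log\alpha$ | test-then-commit policies |
| Bounded elasticity | $(\log\alpha)/\alpha^2$ | $1/\alpha^2$ | test-then-commit policies |
| Mixed logit | $e^{-c\alpha}$ | $e^{-C\alpha}$ | all policies |

### 1.2 Related literature

The network model and its fluid bound are due to Gallego and van Ryzin (1997). The blind formulation, the relative loss criterion and the separation of testing from pricing come from Besbes and Zeevi (2012).

Later work improved the dependence on $n$. Badanidiyuru et al. (2018) obtain square-root regret for a finite set of price vectors, with a bound that grows with the size of that set. Chen et al. (2019) approach square-root regret for very smooth demand and fixed $d$. Chen and Shi (2023) and Miao and Wang (2024) exploit concavity of revenue in the demand rates. The latter prove regret $\tilde O(d^{3.25}\sqrt n)$ under strong concavity and a well-conditioned demand Jacobian. Other results for large catalogs assume low-rank or sparse demand models (Mueller et al. 2019, Keskin et al. 2021), or maximize welfare instead of revenue (Roth et al. 2020). These results do not cover our class, in which revenue can have exponentially many local maxima.

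The closest work on general random utility models is Chierichetti et al. (2024). They show that choice data on assortments of size $\Theta(\sqrt d)$ are necessary and sufficient to predict all choices. The resulting query bound is exponential in roughly $\sqrt d$, and Chierichetti et al. (2026) report it as the best known. We borrow their use of polynomial approximations to the OR function, a technique that goes back to approximate inclusion-exclusion (Linial and Nisan 1990). Our contribution is to show that Lipschitz demand makes the required degree independent of $d$.

Small consideration sets are often imposed as an assumption (Feldman et al. 2019). Here they are a conclusion, similar in spirit to the junta theorem of Friedgut (1998). The proof uses memoryless perturbations, as in Kalai and Vempala (2005), and the filter adapts the familiar group testing method for estimating the size of a set. Our lower bounds draw on hidden parity arguments (Feldman 2012), pattern matrices (Sherstov 2011), and the duality between approximate degree and indistinguishable distributions (Bogdanov et al. 2016).

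**The remainder of the paper.** Section 2 sets up the model. Section 3 gives the policy and the threshold. Section 4 varies the assumptions on demand, and Section 5 concludes. Complete proofs are in Appendices A–C.

## 2 Problem Formulation

**The model.** There are $d\ge2$ products and $\ell$ resources. A sale of product $j$ uses $a_{ij}\ge0$ units of resource $i$, and we write $A=[a_{ij}]$ and $\bar a_i=\max_j a_{ij}$. The season is $[0,1]$. Customers arrive according to a Poisson process of rate $n\ge1$, and the initial inventory is $nx$. We fix $\xi\in(0,1]$ and assume

$$\xi\,\bar a_i\le x_i\le\infty,\qquad i=1,\dots,\ell. \tag{1}$$

Thus each resource can serve at least a fraction $\xi$ of the market. At each time the seller posts a vector $p\in[1,2]^d$, or a shut-off price $p_\infty$ at which nothing is sold.

A customer is described by a utility $U_0\in\mathbb R$ for not buying and by nonincreasing functions $U_j:[1,2]\to[-\infty,\infty)$. She chooses the largest of $U_0,U_1(p_1),\dots,U_d(p_d)$, with ties going to the smallest index. Customers are drawn independently from a common population, and utilities are jointly measurable in the customer and the price.

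Let $\lambda_j(p)$ be the probability of choosing product $j$. We call $\lambda=(\lambda_1,\dots,\lambda_d)$ a *random utility demand function*. Sales of product $j$ have intensity $n\lambda_j(p(t))$.

**Information structure and admissible policies.** For $K\ge1$, let $\mathcal L(K)$ be the class of random utility demand functions with $\sup_p p\cdot\lambda(p)\ge\xi$ and

$$\|\lambda(p)-\lambda(p')\|_1\le K\|p-p'\|_\infty,\qquad p,p'\in[1,2]^d. \tag{2}$$

Condition (2) is the Lipschitz assumption of Besbes and Zeevi (2012), with changes in demand measured as a share of the whole market. For example, a logit model with price coefficient $\beta$ satisfies it with $K=4\beta$ for every $d$.

The seller knows $n,A,x,K,\xi$ and observes only sales. A policy is *admissible* if it is non-anticipating and respects the inventory constraints almost surely. It may randomize.

An admissible policy is *test-then-commit* if it selects a time $\tau$ and the price path on $[0,\tau]$ before the season, and selects the rest of the path at time $\tau$. It may also switch to $p_\infty$ when inventory runs short. The three main algorithms of Besbes and Zeevi (2012) have this form.

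**The full information benchmark and main objective.** Let $J^\pi(\lambda)$ be the expected revenue of $\pi$, and let $J^*(\lambda)$ be its supremum over admissible policies that know $\lambda$. The relative loss and its minimax value over a class $\mathcal L$ are

$$\Delta^\pi(\lambda)=1-\frac{J^\pi(\lambda)}{J^*(\lambda)},\qquad 
\Delta^*_{n,d}(\mathcal L)=\sup_{A,x}\ \inf_\pi\ \sup_{\lambda\in\mathcal L}\Delta^\pi(\lambda).$$

The outer supremum is over networks satisfying (1), and $0/0=1$. Logarithms are natural, and throughout

$$\alpha=\frac{\log n}{\log d}.$$

## 3 Main Results

### 3.1 The proposed pricing policy

**A structural property.** A customer's *consideration set* $\mathcal C$ consists of the products $j$ that she buys when $p_j=1$ and all other prices equal $2$. She never buys outside $\mathcal C$, at any price vector. Put $N=|\mathcal C|$.

**Proposition 1** *In any population whose demand function satisfies (2),*

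$$\mathbb P(N>r)\le\frac{11K}{\log r}\qquad\text{for every integer } r\ge2 .$$

The set $\mathcal C$ varies across customers and is never observed. The aggregate demand for a product may still depend on all $d$ prices.

**Ingredients of the policy.** The tuning parameters are an integer $r\ge2$ and an accuracy $\varepsilon\in(0,\xi/16]$. Let $m=\lceil K/\varepsilon\rceil$ and $\mathcal G=\{1,1+1/m,\dots,2\}^d$. Let $P$ be a polynomial of least degree $k$ such that

$$|P(t)-\mathbf 1\{t=0\}|\le\frac{\varepsilon}{8r},\qquad t=0,1,\dots,8r. \tag{3}$$

Set $W=2(5d)^k$, $b=\lceil8\log(2dW/\varepsilon)\rceil$ and $\rho=1-1/(4r)$. Lemma 2 supplies coefficients $c_0,\dots,c_k$ and $w_0,\dots,w_b$ with

$$P(|Y|)=\sum_{|S|\le k}c_{|S|}\mathbf 1\{Y\cap S=\emptyset\},\qquad 
M(t):=\mathbb P\big(\mathrm{Bin}(b,\rho^t)\ge b/2\big)=\sum_{s=0}^bw_s\rho^{st}. \tag{4}$$

Here $Y$ and $S$ are subsets of a set of $d-1$ elements.

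A *test* is a triple $(j,q,s)$, where $j$ is a product, $q\in\mathcal G$ has at most $k+1$ coordinates below $2$, and $s\in\{0,\dots,b\}$. Let $\kappa$ be the number of tests. For a set $S$ of products, $p[S]$ denotes the vector equal to $p$ on $S$ and to $2$ elsewhere.

**Algorithm 1:** $\pi(r,\varepsilon)$

**Step 1. Initialization.** Set $Q=\lceil2\kappa(dW3^b)^2/\varepsilon^3\rceil$ and $\tau=\kappa Q/n$. The parameters must satisfy $\tau\le\varepsilon$. If at any time some resource $i$ has fewer than $\bar a_i$ units left, post $p_\infty$ for the rest of the season.

**Step 2. Learning.** For each test $(j,q,s)$:

(a) Starting from $q$, reset each price other than that of $j$ to $1$, independently with probability $1-\rho^s$. Post the resulting vector for $1/n$ time units.

(b) Carry out (a) independently $Q$ times. Let $\hat\Lambda(j,q,s)$ be the average number of sales of $j$.

**Step 3. Optimization.** For $p\in\mathcal G$ put

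$$\hat\lambda_j(p)=\sum_{S\not\ni j,\ |S|\le k}\ \sum_{s=0}^b c_{|S|}\,w_s\,\hat\Lambda\big(j,p[S\cup\{j\}],s\big). \tag{5}$$

With $\gamma=8\varepsilon/\xi$, let $\hat t$ solve

$$\max\Big\{\sum_{p\in\mathcal G}t_p\,p\cdot\hat\lambda(p):\ \sum_pt_pA\hat\lambda(p)\le(1-\gamma)x,\ \ \sum_pt_p\le1-\varepsilon,\ \ t\ge0\Big\}. \tag{6}$$

**Step 4. Pricing.** Post each $p\in\mathcal G$ for $\hat t_p$ time units, and then post $p_\infty$.

**Intuition.** A customer who is willing to buy $j$ does so when the number of better offers is zero. If her consideration set is small, $P$ approximates this zero test, and (4) expresses it through experiments on at most $k$ competing prices.

For a customer with a large consideration set, the same polynomial can take values as large as a power of $d$. Even a small share of such customers could ruin the estimate. The random discounts in Step 2 multiply each customer's contribution by the filter $M$, which is almost one for small sets and almost zero for large sets.

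### 3.2 Theoretical analysis

The following bound underlies all our guarantees.

**Proposition 2** *There is an absolute constant $C_0$ with the following property. Suppose that $\lambda\in\mathcal L(K)$ is generated by a population with $\mathbb P(N>r)\le\varepsilon$, and that*

$$\log n\ge C_0\sqrt{r\log(r/\varepsilon)}\ \log(dK/\varepsilon). \tag{7}$$

*Then $\tau\le\varepsilon$, and $\pi=\pi(r,\varepsilon)$ satisfies $\Delta^\pi(\lambda)\le60\varepsilon/\xi^3$ on every network obeying (1).*

Proposition 1 removes the hypothesis on $N$.

**Theorem 1** *There is a constant $C$, depending only on $\xi$, such that for all $n$, $d$, $K$ and every network obeying (1), some test-then-commit policy satisfies*

$$\sup_{\lambda\in\mathcal L(K)}\Delta^\pi(\lambda)\le\frac{CK}{\log(2+\alpha)}.$$

*When the right side is below one, Algorithm 1 with $r=\lfloor\alpha\rfloor$ and $\varepsilon=11K/\log r$ is such a policy.*

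A loss of at most $\delta$ is therefore attained once $n\ge d^{\exp(CK/\delta)}$. The exponent depends on neither the number of products nor the number of resources.

**Proof sketch.** Give every product an independent exponential discount from the price $2$, truncated so that the price equals $1$ with probability $1/r$. A customer with $N>r$ is likely to see one of her alternatives at price $1$. Her purchase then depends on a discount. By lack of memory, she has a constant chance of abandoning it when its price rises by $1/\log r$. Condition (2) limits the share of such customers, which gives Proposition 1. The estimator (5) then recovers demand uniformly on the grid, and (6) turns this estimate into revenue. ■

### 3.3 Fundamental limits on achievable performance

#### 3.3.1 A lower bound for all policies

No fixed power of $d$ gives a vanishing loss, even with unlimited inventory.

**Theorem 2** *There are absolute constants $c,C,d_0>0$ such that, if $d\ge d_0$, $\alpha\le\log d$ and $x=\infty$, every admissible policy satisfies*

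$$\sup_{\lambda\in\mathcal L(160)}\Delta^\pi(\lambda)\ge c\,e^{-C\alpha}.$$

*The supremum may be restricted to mixtures of logit models with price coefficient $40$.*

**Proof sketch.** Products come in pairs, and in a constant fraction of the pairs it is optimal to price the two members differently. In a reference market it does not matter which member is dearer. We perturb this market through customers who consider $k$ products, so that one hidden orientation of the pairs earns an extra $e^{-O(k)}$. At a price vector chosen without knowledge of that orientation, demand changes by only $d^{-\Omega(k)}$. Taking $k$ proportional to $1+\alpha$ makes the perturbation undetectable. ■

Theorems 1 and 2 give the threshold.

**Corollary 1** *Fix $K\ge160$, let $n\to\infty$, and let $d=d_n\ge2$. Then*

$$\Delta^*_{n,d_n}(\mathcal L(K))\to0\qquad\text{if and only if}\qquad\frac{\log d_n}{\log n}\to0 .$$

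Sufficiency is Theorem 1, and holds for every $K\ge1$. For necessity, apply Theorem 2 along a subsequence on which $\alpha$ is bounded, so that $d_n\to\infty$.

Theorem 2 also excludes any guarantee of the form $d^{O(1)}n^{-c}$. Such guarantees, which are available under strong concavity, cannot extend to this class.

#### 3.3.2 Optimality of the proposed policy in a restricted setting

The rate in Theorem 1 is the best possible among policies that separate testing from pricing, including its dependence on $K$.

**Theorem 3** *There are absolute constants $c,d_0>0$ such that, if $K\ge8$, $d\ge d_0$, $\alpha\le\log d$ and $x=\infty$, every test-then-commit policy satisfies*

$$\sup_{\lambda\in\mathcal L(K)}\Delta^\pi(\lambda)\ge c\,\min\Big\{1,\frac{K}{\log(2+\alpha)}\Big\}.$$

In the construction, a share of order $\min\{1,K/\log r\}$ of the customers has $N>r$. The order of the bound in Proposition 1 is therefore also sharp.

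## 4 Extensions

### 4.1 Bounded elasticities

Let $\mathcal L_{\rm el}(\beta)$ consist of the random utility demand functions with $\sup_pp\cdot\lambda(p)\ge\xi$ such that raising $p_j$ by $\delta$ multiplies $\lambda_j$ by at least $e^{-\beta\delta}$, for every $j$. By Lemma 1, this class lies in $\mathcal L(4\beta)$.

**Theorem 4** *Fix $\beta\ge10$, and let $d\ge d_0$ and $\alpha\le\log d$. On every network obeying (1), some test-then-commit policy has worst case loss at most $C\log(2+\alpha)/(2+\alpha)^2$ over $\mathcal L_{\rm el}(\beta)$. When $x=\infty$, every such policy has worst case loss at least $c/(2+\alpha)^2$. The constants depend only on $\beta$ and $\xi$.*

### 4.2 Mixed logit demand

In a mixed logit model (McFadden and Train 2000), $U_0=G_0$ and $U_j(t)=v_j(t)+G_j$, where the $G_j$ are independent standard Gumbel variables. The vector of functions $(v_j)$ is independent of the $G_j$ and has an arbitrary distribution.

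Let $\mathcal L_{\rm ml}(\beta)$ be the class in which each $v_j$ is either nonincreasing and $\beta$-Lipschitz or identically $-\infty$, and $\sup_pp\cdot\lambda(p)\ge\xi$. The logit formula shows that $\mathcal L_{\rm ml}(\beta)\subseteq\mathcal L_{\rm el}(\beta)$.

**Theorem 5** *Fix $\beta\ge40$. There are constants $c,C,d_0>0$, depending only on $\beta$ and $\xi$, such that for $d\ge d_0$ and $n\le d^{\log d}$,*

$$c\,n^{-C/\log d}\le\Delta^*_{n,d}(\mathcal L_{\rm ml}(\beta))\le C\,n^{-c/\log d}.$$

In this range, the number of products enters the exponent only through its logarithm.

### 4.3 Substitutability is not enough

Random utility demand has two familiar properties: raising a price does not lower the demand for other products, and does not raise total demand. These properties alone do not remove the curse of dimensionality.

**Proposition 3** *Let $x=\infty$ and $n\le e^{d/8}/8$. Every admissible policy has loss at least $1/256$ for some nonnegative demand function that has these two properties, satisfies (2) with $K=2$, and has $\sum_j\lambda_j(p)\le1$ and $p\cdot\lambda(p)\ge7/8$ on $[1,2]^d$.*

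## 5 Concluding Remarks

For utility maximizing customers and Lipschitz demand, blind pricing can be asymptotically optimal with $n^{o(1)}$ products, and with no more. The reason is that stable aggregate demand is incompatible with many customers having long lists of alternatives.

Two limitations remain. For fully adaptive policies on $\mathcal L(K)$ we determine the threshold, but the rate is only located between $e^{-C\alpha}$ and $1/\log\alpha$. Also, the results concern information and not computation: the constants are large, and (6) has exponentially many columns.

## A Preliminaries and Proofs for Section 3

**Notation.** An *offer* $(j,t)$ is product $j$ at price $t$. With the tie-breaking rule, each customer strictly orders the alternatives available at any price vector. We repeatedly use the following property.

**(M)** A customer who chooses an alternative still chooses it if its price is lowered and other prices are raised.

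Let $D_\delta(p)$ be the probability that a customer buys some product $j$ at $p$ and abandons it when $p_j$ alone is raised to $\min\{2,p_j+\delta\}$. Write $R(p)=p\cdot\lambda(p)$, with $R(p_\infty)=0$. When $x=\infty$, we have $J^*=n\max R\le2n$.

We use two published facts about approximating the OR function.

**Fact 1** (Buhrman et al. 1999, in symmetrized form). For each integer $u\ge1$ and $\delta\in(0,1/3]$, some polynomial of degree $O(\sqrt{u\log(1/\delta)})$ is within $\delta$ of $\mathbf 1\{t=0\}$ on $\{0,\dots,u\}$.

**Fact 2** (Nisan and Szegedy 1994). A polynomial within $1/3$ of $\mathbf 1\{y=0\}$ on $\{0,1\}^r$ has degree at least $\sqrt{r/6}$.

The next four lemmas are proved in Appendix C.

**Lemma 1** *For random utility demand, (2) implies $D_\delta(p)\le4K\delta$ for all $p,\delta$. Conversely, if $D_\delta(p)\le K\delta/4$ for all $p,\delta$, then (2) holds.*

**Lemma 2** *The expansions (4) hold with $\sum_{|S|\le k}|c_{|S|}|\le W$ and $\sum_s|w_s|\le3^b$. In particular, $|P(t)|\le W$ for $t=0,\dots,d-1$. Moreover, $M(t)\ge1-\varepsilon/(2dW)$ for $t\le r$, and $M(t)\le\varepsilon/(2dW)$ for $t\ge8r$.*

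**Lemma 3** *Let $x=\infty$, and run one policy under two demand functions $\lambda,\lambda'$. The total variation distance between the laws of the history up to a time $\tau$ chosen before the season, including the policy's randomization, is at most*

$$n\,\mathbb E_\lambda\int_0^\tau\|\lambda(p(t))-\lambda'(p(t))\|_1\,dt .$$

**Lemma 4** *Let $\theta$ be uniform on $\{\pm1\}^h$. Let $\phi:\{\pm1\}^h\to[-1,1]$ be a random function, independent of $\theta$, that depends only on the coordinates in a random set $S$. Suppose that $S$ is uniform among sets of size $r$, and that $\phi$ is always orthogonal to all polynomials of degree below $k$. Then*

$$\mathbb E_\theta\big|\mathbb E_\phi\,\phi(\theta)\big|\le(r/h)^{k/2}.$$

**Proof of Proposition 1.** Put $\delta=1/\log r$. Independently of the customer, draw independent unit exponentials $E_j$, and set $X_j=2-\delta E_j$ and $p_j=\max\{1,X_j\}$. Then $\mathbb P(p_j=1)=1/r$.

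Let $\mathcal B$ be the event that the customer buys a product at $p$ and would abandon it if its price alone were raised to $2$.

*Step 1.* Fix the customer, a product $j$ and the other prices. By (M), the set $I$ of values of $p_j$ at which she buys $j$ is an initial segment of $[1,2]$. Suppose that $I\ne\emptyset$ and $2\notin I$, and put $I'=I\cup(-\infty,1)$.

The event $p_j\in I$ is the event $X_j\in I'$. The event $\min\{2,p_j+\delta\}\in I$ implies $X_j+\delta\in I'$, which has probability $e^{-1}\mathbb P(X_j\in I')$. Averaging and summing over $j$ gives

$$\mathbb E\,D_\delta(p)\ge(1-e^{-1})\,\mathbb P(\mathcal B).$$

*Step 2.* Let $j_0$ be her choice when all prices are $2$. Suppose that $p_i=1$ for some $i\in\mathcal C\setminus\{j_0\}$. She prefers $(i,1)$ to not buying, so she buys some product $j$ at $p$.

If she kept $j$ at price $2$, then (M) would give $j=j_0$. She would then prefer $(j_0,2)$ to $(i,1)$, contradicting $i\in\mathcal C$. Hence $\mathcal B$ occurs.

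When $N>r$, there are at least $r$ candidates for $i$. Therefore

$$\mathbb P(\mathcal B)\ge\big(1-(1-1/r)^r\big)\mathbb P(N>r)\ge(1-e^{-1})\,\mathbb P(N>r).$$

Lemma 1 now gives $(1-e^{-1})^2\,\mathbb P(N>r)\le4K/\log r$. Since $4/(1-e^{-1})^2<11$, the result follows. ■

**Proof of Proposition 2.** By Fact 1, $k=O(\sqrt{r\log(r/\varepsilon)})$. Also $k\ge1$ and $\kappa\le d(b+1)(dm+1)^{k+1}$. It follows that $\log(\kappa Q/\varepsilon)=O(k\log(dK/\varepsilon))$. For large enough $C_0$, (7) thus implies $\tau\le\varepsilon$ and $n\ge d/\varepsilon^4$.

We first analyze a virtual system in which the inventory shut-off is ignored.

*Step 1: bias.* Fix $p\in\mathcal G$. For a given customer and product $j$, define:

- $g_j$, the indicator that she buys $j$ at $p[\{j\}]$;
- $Y_j$, the set of products $i\ne j$ for which she prefers $(i,p_i)$ to $(j,p_j)$;
- $Z_j$, the set of products $i\ne j$ for which she prefers $(i,1)$ to $(j,p_j)$.

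Then $Y_j\subseteq Z_j$, and $F_j=g_j\mathbf 1\{Y_j=\emptyset\}$ indicates that she buys $j$ at $p$.

Start from $p[S\cup\{j\}]$ and reset the prices in a set $B\not\ni j$ to $1$. She buys $j$ exactly when $g_j=1$, $Y_j\cap S=\emptyset$ and $Z_j\cap B=\emptyset$. Consequently,

$$\mathbb E\,\hat\Lambda(j,p[S\cup\{j\}],s)=\mathbb E\big[g_j\mathbf 1\{Y_j\cap S=\emptyset\}\rho^{s|Z_j|}\big].$$

By (4) and (5), $\mathbb E\hat\lambda_j(p)=\mathbb E[g_jP(|Y_j|)M(|Z_j|)]$. For each customer,

$$\sum_j\big|g_jP(|Y_j|)M(|Z_j|)-F_j\big|\le\sum_j\big|P(|Y_j|)-\mathbf 1\{Y_j=\emptyset\}\big|M(|Z_j|)+\sum_jF_j\big(1-M(|Z_j|)\big).$$

The numbers $|Y_j|$ are the ranks $0,\dots,d-1$ of the products at $p$, so they are distinct. In the first sum on the right, the terms with $|Y_j|<8r$ therefore total at most $\varepsilon$, by (3). The other terms have $|Z_j|\ge8r$ and total at most $\varepsilon/2$, by Lemma 2.

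The second sum has at most one nonzero term. If $F_j=1$ and $i\in Z_j$, lowering $p_i$ to $1$ makes her buy $i$, so $i\in\mathcal C$ by (M). Thus $|Z_j|\le N$, and this sum is at most $\varepsilon/2+\mathbf 1\{N>r\}$. We conclude that

$$\|\mathbb E\hat\lambda(p)-\lambda(p)\|_1\le3\varepsilon .$$

*Step 2: noise.* Each sales count in Step 2 of the algorithm is Poisson with a random mean in $[0,1]$, so its variance is at most $2$. By Chebyshev's inequality and the choice of $Q$, all $\kappa$ averages are within $\varepsilon/(dW3^b)$ of their means with probability at least $1-\varepsilon$. On this event $\mathcal E_1$, Lemma 2 and Step 1 give

$$\max_{p\in\mathcal G}\|\hat\lambda(p)-\lambda(p)\|_1\le4\varepsilon. \tag{A-1}$$

*Step 3: the fluid problem.* Let $V$ be the supremum of $\int R\,d\nu$ over measures $\nu$ on $[1,2]^d$ with mass at most one and $\int A\lambda\,d\nu\le x$. The expected occupation measure of any admissible policy is feasible, so $J^*\le nV$. By (1), a point mass of size $\xi$ is feasible. Hence $\xi^2\le V\le2$.

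Take a feasible $\nu$ and round each price to $\mathcal G$. On $\mathcal E_1$, (2) and (A-1) show that the rounded plan has estimated revenue at least $\int R\,d\nu-11\varepsilon$. Its estimated consumption is at most $x+5\varepsilon\bar a\le(1+\gamma)x$. Multiplying it by $1-2\gamma$ makes it feasible for (6).

The value of (6) is thus at least $V-11\varepsilon-4\gamma$. Applying (A-1) again gives

$$\sum_p\hat t_pR(p)\ge V-19\varepsilon-4\gamma\qquad\text{on }\mathcal E_1. \tag{A-2}$$

*Step 4: inventory.* Let $\mathcal E_2$ be the event that at most $2\varepsilon n$ customers arrive during testing. Chebyshev's inequality gives $\mathbb P(\mathcal E_2^c)\le1/(\varepsilon n)\le\varepsilon$.

Given the test history, the vector $\Sigma$ of later sales has Poisson coordinates with mean vector $n\sum_p\hat t_p\lambda(p)$. Its expected $\ell_1$ distance from this mean is at most $\sqrt{nd}$. Let $\mathcal E_3$ be the event that the distance is at most $\varepsilon n$. Markov's inequality gives $\mathbb P(\mathcal E_3^c)\le\varepsilon$.

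On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, the total consumption of any resource with $x_i<\infty$ is at most

$$n(1-\gamma)x_i+7\varepsilon n\bar a_i\le nx_i-\varepsilon n\bar a_i\le nx_i-\bar a_i .$$

The actual and virtual systems then coincide. Virtual revenue is at most $2\Pi$, where $\Pi\sim\mathrm{Poisson}(n)$ is the number of arrivals, and

$$\mathbb E\big[\Pi\,\mathbf 1_{\mathcal E_2^c\cup\mathcal E_3^c}\big]\le2\varepsilon n+\sqrt n\le3\varepsilon n .$$

Together with (A-2), this yields $J^\pi\ge n(V-27\varepsilon-4\gamma)\ge n(V-60\varepsilon/\xi)$. Since $J^*\le nV$ and $V\ge\xi^2$, the proof is complete. ■

**Proof of Theorem 1.** If $\alpha$ is below an absolute constant, or if $11K/\log\lfloor\alpha\rfloor>\xi/16$, the asserted bound exceeds one for large enough $C$.

Otherwise use the stated parameters. They satisfy $r/\varepsilon\le r^2$ and $dK/\varepsilon\le dr$. The right side of (7) is then at most

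$$C_0\sqrt{2r\log r}\,(1+\log_2r)\log d .$$

This is below $\alpha\log d=\log n$ once $\alpha$ exceeds an absolute constant. Apply Propositions 1 and 2. ■

**Notation for the lower bounds.** Put $h=\lfloor(d-1)/2\rfloor$, and label the first $2h$ products $(i,+)$ and $(i,-)$ for $i=1,\dots,h$. Let $\theta$ be uniform on $\{\pm1\}^h$, and write $\theta_S=\prod_{i\in S}\theta_i$.

**Proof of Theorem 2.** Let $k$ be an odd integer in $[8\alpha+8,8\alpha+10]$. For large $d_0$, we have $k/h\le\min\{d^{-1/2},1/80\}$. Every customer below buys $j$ with probability $z_j/(1+\sum_iz_i)$, where $z_j$ is a nonnegative constant times $e^{-40p_j}$. Weights that are not specified are zero.

*Step 1: the populations.* An *ordinary* customer selects a pair uniformly. With probability $1/2$ she has $z=e^{120-40p}$ for one uniformly chosen member. Otherwise she has $z=e^{44-40p}$ for both members.

Let $f(t,t')$ be her expected payment when the pair is priced at $(t,t')$. This function is continuous and symmetric. Moreover,

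$$f(1,2)\ge\tfrac12\big[\tfrac32(1-e^{-40})+1-e^{-4}\big]>1.24,\qquad f(t,t)\le1.2 .$$

The second bound is immediate for $t\le1.2$, and for $t\ge1.2$ it follows from $f(t,t)\le1+2e^{-4}$. Choose an absolute $c_0>0$ such that $f(t,t')\le1.21$ whenever $|t-t'|\le c_0$.

A *special* customer selects a uniform set $S$ of $k$ pairs and signs $\sigma\in\{\pm1\}^S$. She has $z=e^{-40(p-1)}/(8k)$ for each product $(i,\sigma_i)$, $i\in S$. Her expected payment is a symmetric function $G\in[0,1/4]$ of these $k$ prices.

Special customers form a share $\eta=1/30$ of the population, and the rest are ordinary. Under $\lambda^0$, the signs are uniform. Under $\lambda^\theta$, they have probabilities $2^{-k}(1+\theta_S\sigma_S)$. All these models belong to $\mathcal L_{\rm ml}(40)\subseteq\mathcal L(160)$. Their revenue functions satisfy $R^\theta=R^0+\eta\Gamma_\theta$, where

$$\Gamma_\theta(p)=\mathbb E_S\Big[\theta_S\,2^{-k}\sum_\sigma\sigma_S\,G\big((p_{i,\sigma_i})_{i\in S}\big)\Big].$$

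Note that $|\Gamma_\theta|\le1/4$, and that $\mathbb E_\theta\Gamma_\theta(p)=0$ for every $p$. We set $\Gamma_\theta(p_\infty)=0$.

*Step 2: the value of knowing $\theta$.* Let $p^*$ maximize $R^0$. Comparison with the vector that prices every pair at $(1,2)$ shows that the average of $f$ over the pairs of $p^*$ is at least $1.23$. Since $f\le2$, at least $h/40$ pairs have a price gap above $c_0$.

Write $\varpi_i=z_i/(1+\sum_lz_l)$ for the choice probabilities of a special customer. Differentiating $G=\sum_ip_iz_i/(1+\sum_iz_i)$ gives

$$\partial_1\cdots\partial_kG=k!\,40^k\Big(\prod_{i=1}^k\varpi_i\Big)\Big(G+\frac1{40}-\frac1k\sum_{i=1}^kp_i\Big).$$

The last factor is at most $-1/2$. Also $\varpi_i\ge e^{-40}/(9k)$ and $k!\ge(k/e)^k$. The derivative is therefore at most $-c_1^k$, for an absolute $c_1>0$.

Obtain $p^\theta$ from $p^*$ by swapping prices within pairs so that $\theta_i(p^\theta_{i,+}-p^\theta_{i,-})\le0$ for every $i$. Such swaps preserve $R^0$.

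The sum over $\sigma$ in $\Gamma_\theta(p^\theta)$ is the iterated integral of $\partial_1\cdots\partial_kG$, with the $i$th variable running from $p^\theta_{i,-}$ to $p^\theta_{i,+}$. Because $k$ is odd, its product with $\theta_S$ is at least $c_1^k\prod_{i\in S}|p^*_{i,+}-p^*_{i,-}|$. With probability at least $80^{-k}$, all pairs in $S$ have a gap above $c_0$. Hence, with $c_2=c_0c_1/160$,

$$\max R^\theta\ge\max R^0+\eta c_2^k. \tag{A-3}$$

*Step 3: the policy cannot find $\theta$.* For fixed $p$ and $j$, the difference $\lambda_j^\theta(p)-\lambda_j^0(p)$ is an average over $S$ of $\theta_S$ times a number in $[-1,1]$. Lemma 4 with $r=k$ gives

$$\mathbb E_\theta\|\lambda^\theta(p)-\lambda^0(p)\|_1\le d^{1-k/4}.$$

Let $\mathrm{TV}_\theta$ be the distance between the laws of the whole season under $\lambda^\theta$ and $\lambda^0$. Under $\lambda^0$, the price path is independent of $\theta$. By Lemma 3, for large $d_0$,

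$$\mathbb E_\theta\mathrm{TV}_\theta\le d^{\alpha+1-k/4}\le d^{-k/8}\le c_2^k .$$

It follows that

$$\mathbb E_\theta\mathbb E_{\lambda^\theta}\!\int_0^1\Gamma_\theta(p(t))\,dt\le\mathbb E_{\lambda^0}\!\int_0^1\mathbb E_\theta\Gamma_\theta(p(t))\,dt+\tfrac12\mathbb E_\theta\mathrm{TV}_\theta\le\tfrac12c_2^k .$$

Thus $\mathbb E_\theta J^\pi(\lambda^\theta)\le n(\max R^0+\eta c_2^k/2)$. By (A-3) and $J^*\le2n$, some $\theta$ has relative loss at least $\eta c_2^k/4$. This is of the required form. ■

**Proof of Theorem 3.** Put $k=\lceil4\alpha+8\rceil$ and $r=6k^2$. For large $d_0$, we have $r/h\le d^{-1/2}$.

*Step 1: two distributions.* By Fact 2 and linear programming duality, there is a function $\psi$ on $\{0,1\}^r$ that is orthogonal to all polynomials of degree below $k$, with $\sum_y|\psi(y)|=1$ and $\psi(0)>1/3$. Twice its positive and negative parts are probability distributions $\nu^+$ and $\nu^-$. They satisfy $\nu^+(0)>2/3$ and $\nu^-(0)=0$.

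*Step 2: the populations.* Let $H=\{(i,\theta_i):i\le h\}$ and $\eta\in(0,1/2]$. Each customer has an independent reservation price $\omega$, uniform on $[1,1+a]$, where $a=1/24$. The demand function $\lambda^{\theta,\pm}$ comes from three groups.

- *List customers*, with share $\eta$. Such a customer draws distinct pairs $i_1,\dots,i_r$ uniformly, and independently draws $y\sim\nu^\pm$. Her list contains the member of pair $i_l$ that is in $H$ if $y_l=1$, and the other member if $y_l=0$. She ranks the list uniformly at random and buys its first product priced at most $\omega$. If there is none, she buys product $d$ at whatever price is posted.
- *Single-product customers*, with share $\eta/2$. Such a customer selects a uniform product of $H$ and buys it if its price is at most $\omega$.
- *Background customers*, with share $1-3\eta/2$. Such a customer selects a uniform product. She has her own reservation price, which is at least $t$ with probability $1/t$ for $t\in[1,2]$. Her expected payment is $1$ at every price vector.

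Each rule is represented by nonincreasing step utilities. Revenue is at least $1$ when all prices equal $2$.

For a list customer to buy and then abandon the $l$th cheapest product on her list, $\omega$ must lie in an interval of length $\delta$ starting at its price. That product must also rank first among at least $l$ acceptable ones. This has probability at most $24\delta/l$. Summing over $l$ and the three groups gives

$$D_\delta(p)\le\big(36\eta(1+\log r)+1\big)\delta .$$

Take $\eta=\min\{1/2,\ K/(288(1+\log r))\}$. Since $K\ge8$, Lemma 1 shows that $\lambda^{\theta,\pm}\in\mathcal L(K)$.

*Step 3: no price suits both signs.* Write $R^{\theta,\pm}=1-3\eta/2+\eta\tilde R^\pm$. Let $u=u(p)$ be the probability that a uniform product of $H$ is priced at most $\omega$.

Under $\nu^-$, the first index $l$ with $y_l=1$ supplies a uniform product of $H$. A list customer therefore buys from her list with probability at least $u$, and pays at most $1+a$ when she does. Hence

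$$\tilde R^-(p)\le2-(1-a)u+\tfrac12(1+a)u,\qquad\tilde R^+(p)\le2+\tfrac12(1+a)u .$$

The sum is at most $4+2a=4+1/12$.

Pricing everything at $2$ gives $\tilde R^-=2$. Pricing $H$ at $1$ and everything else at $2$ gives $\tilde R^+\ge5/3+1/2$. The gaps $g^\pm=\max R^{\theta,\pm}-R^{\theta,\pm}$, which lie in $[0,2]$, thus satisfy

$$g^+(p)+g^-(p)\ge\eta/12. \tag{A-4}$$

This also holds at $p_\infty$.

*Step 4: the tests cannot find the sign.* Fix $p$, $j$ and the pairs $i_1,\dots,i_r$. Let $\chi(\sigma)$ be the probability of buying $j$ when the list is $\{(i_l,\sigma_l):l\le r\}$. The difference between the purchase probabilities under $\nu^+$ and $\nu^-$ is

$$\phi(\theta)=\sum_{\sigma\in\{\pm1\}^r}2\psi\Big(\big(\tfrac{1+\sigma_l\theta_{i_l}}2\big)_{l\le r}\Big)\chi(\sigma).$$

It lies in $[-1,1]$, and each summand is orthogonal to polynomials in $\theta$ of degree below $k$. Lemma 4 gives

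$$\mathbb E_\theta\|\lambda^{\theta,+}(p)-\lambda^{\theta,-}(p)\|_1\le\eta d^{1-k/4}.$$

The test prices are independent of $\theta$. By Lemma 3, there is a $\theta$ for which the two test histories are within total variation distance $\eta d^{\alpha+1-k/4}\le\eta/d$.

The entire price path is a function of that history and the policy's randomization. By (A-4), the two expected revenue shortfalls sum to at least $n(\eta/12-2\eta/d)$, which is at least $n\eta/24$ for $d\ge48$. One of the two models therefore satisfies

$$\Delta^\pi\ge\eta/96. \tag{A-5}$$

Since $1+\log r=O(\log(2+\alpha))$, the theorem follows. ■

## B Proofs for Section 4

The upper bounds are trivial for bounded $\alpha$, after enlarging $C$. We may therefore take $\alpha$, and hence $d\ge e^\alpha$, large in terms of $\beta$ and $\xi$. Put $K=4\beta$.

**Proof of Theorem 4.** Let $\bar p=(2,\dots,2)$. The elasticity bound gives $\mathbb P(j\in\mathcal C)\le e^\beta\lambda_j(\bar p)$. Hence $\mathbb EN\le e^\beta$ and $\mathbb P(N>r)\le e^\beta/r$.

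Take $r=\lfloor c'\alpha^2/\log\alpha\rfloor$ and $\varepsilon=e^\beta/r$, with $c'\le1$. For large $\alpha$, we have $\varepsilon\le\xi/16$, $r/\varepsilon\le\alpha^4$ and $dK/\varepsilon\le d^3$. Condition (7) holds if $6C_0\sqrt{c'}\le1$. Proposition 2 gives the upper bound.

For the lower bound, use the construction of Theorem 3 with $\eta=1/(36r)$. A product is on a customer's list with probability at most $r/h$. Given her list, her ranking and the other prices, her probability of buying that product is $24$-Lipschitz in its price. Her demand for product $d$ does not depend on $p_d$.

The first two groups thus contribute at most $24\eta r/h+12\eta/h\le3/d$ to $|\partial\lambda_j/\partial p_j|$. Background demand for $j$ is at least $1/(3d)$, and its logarithmic derivative is at least $-1$. It follows that $\log\lambda_j$ is $10$-Lipschitz in $p_j$, so the models lie in $\mathcal L_{\rm el}(10)$.

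Steps 3 and 4 of that proof hold for every $\eta\le1/2$. Now (A-5) and $r=O((2+\alpha)^2)$ give the result. ■

**Proof of Theorem 5.** The lower bound is Theorem 2, because $e^{-C\alpha}=n^{-C/\log d}$.

For the upper bound, condition on $(v_j)$ and discard products with $v_j\equiv-\infty$. The variables $X_0=e^{-U_0}$ and $X_j=e^{-U_j(2)}$ are independent exponentials. Let $\Lambda$ be their total rate, and let $X_{j_0}$ be their minimum. Every $j\in\mathcal C\setminus\{j_0\}$ satisfies $X_j\le e^\beta X_{j_0}$.

Given $j_0$ and $X_{j_0}=t$, the differences $X_j-t$, $j\ne j_0$, are independent exponentials with their original rates. The number of them that are at most $(e^\beta-1)t$ is stochastically dominated by a Poisson variable with mean $(e^\beta-1)\Lambda t$. Since $\Lambda X_{j_0}$ is a unit exponential, the resulting Poisson mixture is geometric. Therefore

$$\mathbb P(N>r)\le(1-e^{-\beta})^r .$$

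Take $r=\lfloor c'\alpha\rfloor$ and $\varepsilon=(1-e^{-\beta})^r\ge e^{-r}$, with $c'\le1$. For large $\alpha$, we have $\varepsilon\le\xi/16$, $\log(r/\varepsilon)\le2r$ and $dK/\varepsilon\le d^3$. Condition (7) holds if $3\sqrt2\,C_0c'\le1$. Proposition 2 bounds the loss by $Ce^{-c\alpha}$. ■

**Proof of Proposition 3.** Let $\mu(p)$ be the average of the $d$ prices. For $\theta\in\{\pm1\}^d$ define

$$\varphi_\theta(p)=\Big(\frac1d\sum_i\theta_i\big(p_i-\tfrac32\big)-\frac14\Big)^+,\qquad
\lambda_j^\theta(p)=\frac1d\Big(\frac1{p_j}-\frac1{8\mu(p)}+\frac{\varphi_\theta(p)}{32}\Big).$$

Let $\lambda^0$ be the same function without $\varphi_\theta$. Since $0\le\varphi_\theta\le1/4$, demand is positive and totals at most one. Condition (2) holds with $1+1/8+1/32<2$.

Almost everywhere, cross derivatives are at least $d^{-2}(1/(8\mu^2)-1/32)\ge0$. The derivatives of total demand are at most $d^{-1}(-1/4+1/8+1/32)<0$. Both monotonicity properties therefore hold.

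Revenue equals $7/8+\mu\varphi_\theta/32$. The second term never exceeds $1/64$, and its maximum is at least $1/128$.

For fixed $p$ and uniform $\theta$, Hoeffding's inequality gives $\mathbb P(\varphi_\theta(p)>0)\le e^{-d/8}$. By Lemma 3, the average total variation distance from the law under $\lambda^0$ is at most $ne^{-d/8}$. The policy's average revenue per customer thus exceeds $7/8$ by at most $(1+n)e^{-d/8}/64\le1/256$. Since $J^*\le n$, some $\theta$ has relative loss at least $1/256$. ■

## C Proofs of Auxiliary Results

**Proof of Lemma 1.** Let $B$ contain each product independently with probability $1/2$. Obtain $p^B$ by raising the prices in $B$ by $\delta$, capped at $2$. By (M), no customer moves into $B$ from outside it.

Consider a customer counted by $D_\delta(p)$, who moves from $j$ to alternative $i$ when only $p_j$ rises. If $j\in B$ and $i\notin B$, she chooses $i$ at $p^B$ as well. This event has probability at least $1/4$. Hence

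$$\tfrac14D_\delta(p)\le\mathbb E\sum_{j\in B}\big(\lambda_j(p)-\lambda_j(p^B)\big)\le K\delta .$$

For the converse, suppose that $p\le p'$ and $\|p'-p\|_\infty\le\delta$. By (M), every customer whose choice differs at $p$ and $p'$ is counted by $D_\delta(p)$. Thus $\|\lambda(p)-\lambda(p')\|_1\le2D_\delta(p)$. For general $p,p'$, compare both vectors with their coordinatewise maximum. ■

**Proof of Lemma 2.** Interpolation shows that $k\le8r$, so $|P|\le2$ on $\{0,\dots,k\}$. Newton's formula gives $P(t)=\sum_{l\le k}e_l\binom tl$, where the forward differences satisfy $|e_l|\le2^{l+1}$. Substitute

$$\binom{|Y|}{l}=\sum_{|T|=l}\ \sum_{S\subseteq T}(-1)^{|S|}\mathbf 1\{Y\cap S=\emptyset\}.$$

This yields the first expansion in (4), with coefficients that depend only on $|S|$. Their absolute sum is at most $2\sum_{l\le k}(4d)^l\le W$.

Expanding $\sum_{l\ge b/2}\binom bl z^l(1-z)^{b-l}$ in powers of $z=\rho^t$ yields the second expansion. Its coefficients have absolute sum at most $\sum_l\binom bl2^{b-l}=3^b$.

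Finally, $\rho^t\ge3/4$ for $t\le r$, and $\rho^t\le e^{-2}<1/4$ for $t\ge8r$. Hoeffding's inequality bounds each of the two errors by $e^{-b/8}\le\varepsilon/(2dW)$. ■

**Proof of Lemma 3.** For each product, take an independent Poisson random measure on $[0,1]^2$ with intensity $n$. A point $(t,u)$ produces a sale when $u$ is below the current purchase probability of that product. Use the same measures and the same randomization in both systems.

The histories agree until a point falls between $\lambda_j(p(t))$ and $\lambda'_j(p(t))$ for some $j$, where $p(\cdot)$ is the path under $\lambda$. The expected number of such points before $\tau$ is the stated bound. ■

**Proof of Lemma 4.** Write $\phi(\theta)=\sum_T\hat\phi(T)\theta_T$. A coefficient vanishes unless $T\subseteq S$ and $|T|\ge k$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\mathbb E_\theta\big(\mathbb E_\phi\phi(\theta)\big)^2=\sum_{|T|\ge k}\big(\mathbb E\hat\phi(T)\big)^2\le\sum_{|T|\ge k}\mathbb P(T\subseteq S)\,\mathbb E\hat\phi(T)^2\le(r/h)^k .$$

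The last step uses $\mathbb P(T\subseteq S)\le(r/h)^{|T|}$ and $\sum_T\hat\phi(T)^2\le1$. Taking square roots completes the proof. ■
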